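# Low-Rate Stochastic Triggers Keep Estimation Tractable under Packet Drops; Assuming Learning with Errors, Thresholds Do Not

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic event triggers were introduced because threshold triggers make the state posterior non-Gaussian. Packet drops, however, destroy Gaussianity for both. We show that the lossy channel is nevertheless where randomization gives a computational advantage. We consider stable linear Gaussian systems with memoryless triggers and no feedback. Over a reliable channel, both triggers admit a filter within $\epsilon$ of the minimum mean squared error (MMSE). Its work per step is polynomial in the system size $N$, a conditioning parameter $\kappa$, and $1/\epsilon$. When drops cannot be told from silence, this remains true for stochastic triggers with rates below $c/\log(N\kappa/\epsilon)$. Under the learning with errors assumption it fails for thresholds. For every fixed drop probability in $(0,1)$, we construct random systems with prior error close to one and all rates at most $N^{-1/70}$. Their average MMSE is at most $N^{-1/70}$, yet every estimator designed and run in polynomial time has average error at least $1-N^{-1/70}$. The same gap holds for stochastic triggers with unrestricted rates.

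## I. Introduction

An event-triggered sensor saves energy by withholding some of its measurements. The decision depends on the measurement, so the estimator learns something when no packet arrives. Using this information has a computational cost. That cost motivated the stochastic trigger of Han et al. [2] and its multi-sensor extension by Weerakkody et al. [1], for which the MMSE estimator is a Kalman filter.

Two claims of intractability appear in [1]. The first concerns deterministic triggers, whose posterior is not Gaussian. The second, in Remark 2 of that paper, concerns Bernoulli packet drops, which turn the posterior under stochastic triggers into a growing Gaussian mixture. Both claims refer to exact representations of the posterior. They leave open whether some efficient algorithm can nearly attain the MMSE, and hence whether randomizing the trigger changes the complexity of estimation at all.

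We first review earlier work. For thresholds and quantizers, approximate filters have been built from Gaussian approximations [3] and from particles [4]. Kung et al. [5] showed that packet drops are incompatible with Gaussianity-preserving event triggers. Xu, Mo and Xie [6] derived the exact mixture filter for the lossy channel, and left suboptimal estimators with performance guarantees as an open problem. Hardness results for sensor selection [7] concern the design of a schedule, after which filtering is easy. The closest lower bounds come from regression with oblivious contamination [8] and estimation with missing data [9]. They apply to restricted classes of algorithms, such as statistical query algorithms. We know of no earlier complexity lower bound for estimation under a given event trigger.

The table summarizes our results for stable systems with memoryless triggers and no feedback. "Polynomial" means that the MMSE can be approached within $\epsilon$ at a cost per step polynomial in $N$, $\kappa$ and $1/\epsilon$. "Hard" means that, under the learning with errors (LWE) assumption, no polynomial-time estimator comes within a fixed power of $N$ of the MMSE on all such systems. "Low" means at most $c/\log(N\kappa/\epsilon)$.

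| Trigger | Reliable channel | Drops, low rates | Drops, arbitrary rates |
|---|---|---|---|
| Stochastic | Kalman filter [1] | Polynomial (Theorem 1) | Hard (Theorem 2) |
| Threshold | Polynomial (Theorem 1) | Hard (Theorem 2) | Hard (Theorem 2) |

The main contribution is Theorem 2. In its systems the data determine the state almost exactly, yet no efficient estimator does appreciably better than ignoring them. The middle column separates the two triggers in computational complexity.

Theorem 1 combines a local convexity property of the stochastic trigger with known tools. These are log-concave sampling [15], forgetting by synchronous coupling as in Whiteley [14], and the exponential weights of Combes and Thomas [16]. For Theorem 2, the conversion of LWE samples to Gaussian vectors and the use of rejection sampling come from work on continuous LWE [12], [13]. The final lower bound is a Van Trees inequality [17].

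Section II states the model. Section III constructs the filter, and Section IV proves the lower bound. Section V concludes, and the lemmas are proved in the appendix.

*Notation:* $X'$ is the transpose of $X$, $|\cdot|$ is the Euclidean norm or the size of a set, and $\|\cdot\|$ is the operator norm. We write $\mathbb E[X;\mathcal E]$ for $\mathbb E[X\mathbf 1_{\mathcal E}]$ and $\dot f$ for a derivative. Outside the system equations, $C$ and $c$ denote positive constants that may change from line to line.

## II. Problem Setup

We use the model of [1]:
$$x_{k+1}=Ax_k+w_k,\qquad y_k^{(i)}=C^{(i)}x_k+v_k^{(i)},\quad i=1,\dots,m. \tag{1}$$
Here $x_k\in\mathbb R^n$, the stacked output has dimension $s$, and $N\triangleq n+s$. The noises $w_k$ and $v_k$ are independent, white and Gaussian, with covariances $Q>0$ and $R>0$. Noise may be correlated across sensors. The matrix $A$ is stable, and $x_0\sim\mathcal N(0,\Sigma)$ is independent of the noises, with $\Sigma=A\Sigma A'+Q$.

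Sensor $i$ has a parameter $Y^{(i)}>0$. It stays silent with probability $\varphi^{(i)}(y_k^{(i)})$, independently given the measurements, where
$$\varphi^{(i)}(y)=\exp\left(-\tfrac12y'Y^{(i)}y\right)\qquad\text{or}\qquad \varphi^{(i)}(y)=\mathbf 1\{y'Y^{(i)}y\le1\}. \tag{2}$$
These are the *stochastic* and the *threshold* trigger. The communication rate is $\lambda^{(i)}=1-\mathbb E\varphi^{(i)}(y_k^{(i)})$.

At each time, the link from each sensor fails independently with probability $p$. The information set $\mathcal I_k$ records which packets have arrived up to time $k$, and their contents. A missing packet therefore has likelihood $p+(1-p)\varphi^{(i)}(y_k^{(i)})$. We define
$$\mathrm{MMSE}_k\triangleq\mathbb E\big|x_k-\mathbb E[x_k\mid\mathcal I_k]\big|^2 .$$

Let $\kappa\ge2$ bound the norms of $A$, $C$, $Q^{\pm1}$, $R^{\pm1}$, $\Sigma$ and all $Y^{(i)}$, where $C$ is the stacked output matrix. An estimator receives the system matrices as input, so its running time includes its design. Real numbers are handled to polynomially many bits, and as usual we do not track rounding.

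## III. Near-MMSE Estimator Design

We begin with the tractable cases.

**Theorem 1.** There is an absolute constant $c>0$ with the following property. Let $\epsilon\in(0,1)$, and suppose that one of these conditions holds.

(a) Each sensor uses either trigger in (2), and either $p=0$ or the estimator is told which links failed.

(b) The drop probability $p\in[0,1)$ is arbitrary, and every sensor uses the stochastic trigger with $\lambda^{(i)}\le c/\log(N\kappa/\epsilon)$.

Then a randomized filter, with time per step and memory polynomial in $N$, $\kappa$ and $1/\epsilon$, satisfies
$$\mathbb E|x_k-\hat x_k|^2\le \mathrm{MMSE}_k+\epsilon\qquad\text{for all }k .$$

The proof uses a forgetting property.

**Lemma 1.** Let $V_1,\dots,V_L$ be convex functions on $\mathbb R^n$ with Lipschitz gradients. Let $G(x_0)$ be the mean of $x_L$ under the density on $\{|x_t|\le\varrho,\ 1\le t\le L\}$ proportional to
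$$\exp\Big(-\sum_{t=1}^L\big[\tfrac12(x_t-Ax_{t-1})'Q^{-1}(x_t-Ax_{t-1})+V_t(x_t)\big]\Big).$$
Then $G$ is Lipschitz with constant $8\kappa^5e^{-(L-1)/(4\kappa^3)}$.

We also use the main theorem of [15]. Suppose a convex body contains the ball of radius $r_1$ about the origin and lies in the ball of radius $r_2$. Let $V$ be convex and Lipschitz on it, with Lipschitz gradient. Then projected Langevin Monte Carlo samples the density proportional to $e^{-V}$ within total variation $\epsilon_0$. The number of gradient and projection steps is polynomial in the dimension, $1/r_1$, $r_2$, the two Lipschitz constants and $1/\epsilon_0$.

*Proof of Theorem 1.* Put $\Gamma=N\kappa/\epsilon$, $\varrho=10\Gamma^4$ and $L=\lceil C\kappa^3\log\Gamma\rceil$, with $C$ a large constant. For $k\ge L$, renumber the times $k-L,\dots,k$ as $0,\dots,L$, and let $\mathcal W$ be the data of times $1,\dots,L$. For $k<L$ we use the whole history and omit the forgetting step.

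Let $\mathcal E$ be the event that all states and measurements in the window, including $x_0$, have norm at most $\varrho$. In case (b) we also require every measurement in the window to satisfy $y'Y^{(i)}y\le1$.

*Probability of $\mathcal E$.* For centered Gaussian $y$ and $Y\ge0$, the inequalities of Jensen and Markov give
$$\Pr(y'Yy>a)\le\sqrt2\exp\big(-a/(4\,\mathbb E y'Yy)\big).$$
A stochastic trigger with measurement covariance $\Pi$ has $(1-\lambda)^{-2}=\det(I+\Pi Y)$. Hence $\mathbb Ey'Yy\le(1-\lambda)^{-2}-1\le6\lambda$ when $\lambda\le1/2$. For small enough $c$, a union bound gives $\Pr(\mathcal E^c)\le\Gamma^{-30}$.

*Convexity.* Given $\mathcal W$ and $\mathcal E$, the states and missing measurements have a log-concave joint density. In case (a) this is immediate from (2).

In case (b), a missing measurement adds $\psi(y'Yy/2)$ to the negative log density, where $\psi(a)=-\log(p+(1-p)e^{-a})$. We have $0\le\dot\psi\le1$ and $\ddot\psi=-\dot\psi(1-\dot\psi)$. On $\mathcal E$, the Hessian of this term is therefore
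$$\dot\psi\,Y+\ddot\psi\,Yyy'Y\ \ge\ \dot\psi\,(1-y'Yy)\,Y\ \ge\ 0 . \tag{3}$$

In both cases the support is a product of balls and of intersections of a ball with an ellipsoid. It contains the ball of radius $\kappa^{-1/2}$. All parameters required by [15] are thus polynomial in $\Gamma$.

The filter averages polynomially many samples of $x_L$. This approximates $\bar x=\mathbb E[x_L\mid\mathcal W,\mathcal E]$ with mean squared error at most $\epsilon/3$. If a received value contradicts $\mathcal E$, the filter outputs zero. Its output always has norm at most $\varrho$, so $\mathcal E^c$ contributes at most $\epsilon/3$ to the error, by Cauchy–Schwarz.

*Forgetting.* Integrate out the missing measurements at time $t$. This leaves a potential $V_t(x_t)$ that is convex by Prékopa's theorem and has Hessian at most $C'R^{-1}C$. Thus Lemma 1 applies to $G(x_0)=\mathbb E[x_L\mid x_0,\mathcal W,\mathcal E]$.

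Revealing $x_0$ and $\mathbf 1_{\mathcal E}$ can only lower the MMSE, and it makes the earlier data irrelevant. Consequently
$$\mathbb E[|x_L-\bar x|^2;\mathcal E]\le \mathbb E[|x_L-G(x_0)|^2;\mathcal E]+\mathbb E[|G(x_0)-G(0)|^2;\mathcal E]\le\mathrm{MMSE}_k+\epsilon/3 .$$
On $\mathcal E$ the sampling error is orthogonal to $x_L-\bar x$. Adding the three contributions proves the theorem. ∎

**Remark 1.** In case (b), the mixture of [1], [6] has exponentially many components. By (3) it is nevertheless log-concave on a region that carries almost all of the probability. A lossy threshold has no analogous property in general, as the next section implies. Its likelihood jumps from $1$ to $p$ exactly where the sensor starts to transmit.

## IV. Performance Limits of Efficient Estimators

Our lower bound rests on the following form of LWE.

**Assumption 1.** Let $\sigma$ be uniform on $\{\pm1\}^d$. Consider independent samples $(a,\ a'\sigma+e \bmod 1)$, with $a$ uniform on $[0,1)^d$ and $e\sim\mathcal N(0,1/100)$. No family of polynomial-size circuits distinguishes polynomially many such samples from uniform ones with advantage better than $d^{-\omega(1)}$.

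This form follows from the hardness, against circuits, of standard LWE with polynomial modulus [10], by the reductions in [11], [13]. We use only the statement above.

**Theorem 2.** Suppose Assumption 1 holds. Fix $p\in(0,1)$ and one of the two triggers in (2). For infinitely many $N$ there is a distribution on systems of size $N$ using that trigger, with $A=0$, $\kappa\le N^{O(1)}$ and $1\le\operatorname{tr}\Sigma\le1+N^{-1/3}$, that has the following properties. Errors are averaged over the system as well as the data.

1. $\mathrm{MMSE}_k\le N^{-1/70}$ for every $k$.
2. Every estimator whose total running time is polynomial in $N$ has $\mathbb E|x_k-\hat x_k|^2\ge1-N^{-1/70}$, for all large $N$ and all $k$ up to any fixed polynomial in $N$.
3. In the threshold case, every sensor has $\lambda^{(i)}\le N^{-1/70}$.

The systems consist of many independent blocks. Occasionally a block receives slightly too few packets to determine its state. Silence then makes up the difference, but no efficient algorithm can use it to do so. A linear code across the blocks amplifies this small advantage.

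### A. A single block

Let $q$ be a large integer, and put
$$d=\lfloor q^{1/6}\rfloor,\qquad \delta=q^{-4/5},\qquad \Omega=\sqrt q\,\log q,\qquad J=\lceil q/(1-p)\rceil .$$
From now on constants may depend on $p$, and *negligible* means $q^{-\omega(1)}$.

A block has a width $\theta\in[p\delta/20,\ p\delta/10]$. Let $b_0(t)$ be either $e^{-t^2/(2\theta^2)}$ or $\mathbf 1\{|t|\le\theta\}$. With $\nu\sim\mathcal N(0,1)$, define
$$b(t)=\mathbb E\,b_0(t+\delta\nu),\qquad f=\frac{1-p}{p}\,b .$$

Draw $u\sim\mathcal N(0,I_q)$ and independent *rows* $c_1,\dots,c_J\sim\mathcal N(0,I_q/q)$. *Probe* $j$ has value $t_j=c_j'u$. Given these variables, the probes are missing independently, with probabilities
$$p+(1-p)b(t_j)=p\,(1+f(t_j)).$$
The observation $\mathcal O$ consists of all rows, the set of received probes, and their values. The *deficit* $D$ is $q$ minus the number of received probes.

Since $\int b_0\le\sqrt{2\pi}\,\theta$, we can write
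$$f(t)=\int\hat f(\omega)\cos(\omega t)\,d\omega,\qquad |\hat f(\omega)|\le\frac{\delta}{10\sqrt{2\pi}}\,e^{-\delta^2\omega^2/2}. \tag{4}$$
Split $f=f_{\rm lo}+f_{\rm hi}$ according to whether $|\omega|\le\Omega$.

A *smoothed block* is generated in the same way, with one further step. If $D>2d$, the rows of the missing probes are redrawn independently from the law $\mathcal N(0,I_q/q)$ reweighted by $1+f_{\rm lo}(c'u)$.

The next four lemmas hold uniformly in $\theta$.

**Lemma 2.** $\Pr(D=j)\le C/\sqrt q$ for all $j$, and $\Pr(D=j)\ge c/\sqrt q$ for $0\le j\le3d$.

**Lemma 3.** Some estimator $\hat u_1$ based on $\mathcal O$ satisfies
$$\mathbb E[(\hat u_1-u_1)^2;\ D\le3d]\le C\delta^2d/\sqrt q .$$
It does not use $\theta$. The bound persists if the received values carry independent Gaussian noise of variance $q^{-70}$.

**Lemma 4.** Under Assumption 1, polynomial-size circuits have negligible advantage in distinguishing $(\mathcal O,u_1)$ in a block from $(\mathcal O,u_1)$ in a smoothed block.

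**Lemma 5.** In a smoothed block with $D>2d$, the law of $u$ given $\mathcal O$ has a smooth density $\Phi$, with Gaussian decay, on the affine space fixed by the received values. There is a vector $h$ parallel to this space and determined by $\mathcal O$, with $h_1=1$, such that $S=\partial_h\log\Phi(u)$ satisfies
$$\mathbb E[S^2;\ D>2d]\le C\sqrt q\,\log q .$$

### B. Proof of Theorem 2

We first describe the sensors with $R=0$ and semidefinite trigger parameters, and regularize them afterwards. There are $B$ independent blocks. Block $\ell$ has a scalar $z_\ell$ and a mode, which is *closed*, *active* or *open*. The state variables introduced below are independent standard Gaussians, and we omit their block index.

*Stochastic triggers.* Every block is active, with $z_\ell=u_1$ and $\theta=p\delta/10$. Probe $j$ is one sensor with output $(t_j,\ t_j+\delta\nu_j)$ and $Y=\operatorname{diag}(0,\theta^{-2})$. This realizes the block of Section IV-A.

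*Threshold triggers.* Each block has two more variables, $\xi$ and $\mu$, and $z_\ell=u_1+\mu$. Define $\tau$ by $\Pr(|\xi|>\tau)=q^{-1/6}$, and set
$$\tau_1=\tau-\frac{p\delta}{10\log q},\qquad \tau_2=\tau-\frac{p\delta}{20\log q}.$$
The block is closed if $|\xi|\le\tau_1$, open if $|\xi|>\tau_2$, and active otherwise. It has three kinds of sensors.

- There are $q$ sensors with output $(\xi,\mu)$, which transmit when $|\xi|>\tau_1$.
- There are $q$ sensors with output $(\xi,z_\ell)$, which transmit when $|\xi|>\tau_2$.
- Probe $j$ is a pair of sensors with outputs $\big(t_j,\ \xi\pm(t_j+\delta\nu_j)/\log q\big)$. Each transmits when its second output exceeds $\tau$ in absolute value.

Except with negligible probability, the estimator learns the mode. It also learns $\mu$ if the block is active, and $z_\ell$ if the block is open.

In an active block put $\theta=(\tau-|\xi|)\log q$, which lies in the required range. Neither sensor of probe $j$ transmits if $|t_j+\delta\nu_j|\le\theta$. Exactly one transmits if $\theta<|t_j+\delta\nu_j|\le\log q$, and larger values have negligible probability. An active block therefore realizes the block of Section IV-A, up to negligible total variation.

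*The code.* Let $\gamma$ be the probability that a block is active. In the stochastic case $\gamma=1$. In the threshold case $\gamma\ge cq^{-1/6}\delta/\log q\ge1/q$. Define
$$U=\{\ell:\text{closed, or active with }D>3d\},\qquad U^+=\{\ell:\text{closed, or active with }D>2d\}.$$
Let $\pi=\Pr(\ell\in U)$ and $\eta=\Pr(\ell\in U^+\setminus U)$. By Lemma 2,
$$c\gamma q^{-1/3}\le\eta\le C\gamma q^{-1/3}. \tag{5}$$
Choose $B=\lceil q/\eta^2\rceil$ and $r=\lceil(\pi+\eta/2)B\rceil$. By Hoeffding's inequality, except with probability $e^{-cq}$,
$$|U|\le r-\eta B/4,\qquad |U^+|\ge r+\eta B/4 . \tag{6}$$

Introduce one more state variable $x^\star$. Draw $H\in\mathbb R^{r\times B}$ and $g\in\mathbb R^r$ with independent standard Gaussian entries, and put
$$\zeta=Hz+\alpha g\,x^\star,\qquad \alpha=q^{-3/4}. \tag{7}$$
Add $q^2$ sensors. Each outputs $\zeta$ together with a private state variable, and triggers on that variable alone at rate $q^{-1/6}$. Then $\zeta$ is received except with negligible probability.

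*The system.* The random system matrices are determined by the rows $c_j$ and by $H$ and $g$. We discard the negligible event that some $|c_j|^2$ exceeds $2$, or that some entry of $H$ or $g$ exceeds $q$ in absolute value.

The state consists of $x^\star$ and of $q^{-4}$ times each of the other state variables. We take $A=0$ and $Q=\Sigma=\operatorname{diag}(1,q^{-8}I)$. Since $B\le Cq^{11/3}$, we have $q\le N\le q^6$ and $\operatorname{tr}\Sigma\le1+q^{-2}$.

Finally, set $R=q^{-70}I$ and add $q^{-70}I$ to each $Y^{(i)}$. Then $\kappa\le q^{O(1)}$. The stochastic rules are $O(1/\delta)$-Lipschitz, and the variables on which the thresholds act have bounded densities. Under the natural coupling, the regularization therefore changes some decision with probability at most $q^{-20}$. We clip all estimates of $x^\star$ to $[-q,q]$, at negligible cost, so events of this probability do not affect the bounds below.

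In the threshold case, every triggering variable has variance at most $1+3/\log^2q$, and $\tau^2=O(\log q)$. All rates are thus at most $Cq^{-1/6}$, which proves statement 3.

Since $A=0$, different times are independent given the system. An estimator could simulate the past by itself, so it suffices to treat one time.

*Upper bound on the MMSE.* For $\ell\notin U$, estimate $z_\ell$ by its received value if the block is open, and by $\hat u_1+\mu$ if it is active. By Lemma 3 and (5), the error $\varepsilon_\ell=\hat z_\ell-z_\ell$ satisfies
$$\mathbb E[\varepsilon_\ell^2;\ \ell\notin U]\le C\delta^2\eta .$$

Let $P$ project onto the orthogonal complement of the columns $H_\ell$ with $\ell\in U$, and let $\bar g=Pg/|Pg|^2$. Apart from the sensor noise on $\zeta$, whose contribution is $O(q^{-60})$,
$$\hat x^\star\triangleq\frac1\alpha\,\bar g'\Big(\zeta-\sum_{\ell\notin U}H_\ell\hat z_\ell\Big)=x^\star-\frac1\alpha\sum_{\ell\notin U}(\bar g'H_\ell)\,\varepsilon_\ell .$$

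Condition on the blocks and assume (6). The columns in the last sum are independent of each other and of $\bar g$. Also $\mathbb E|\bar g|^2=1/(r-|U|-2)\le C/(\eta B)$. Hence
$$\mathbb E(\hat x^\star-x^\star)^2\le\frac{C}{\alpha^2\eta B}\cdot B\delta^2\eta=Cq^{-1/10}.$$
The other coordinates contribute at most $q^{-2}$. Since $N\le q^6$, statement 1 follows.

*Lower bound for efficient estimators.* A polynomial-size circuit that holds $(\mathcal O,u_1)$ for each active block can generate the estimator's whole input, together with $x^\star$. Indeed, for a received probe it draws $\nu_j$ given $t_j$ by rejection. It samples everything else directly and computes $\zeta$ from (7).

Such a circuit can evaluate the squared error. By Lemma 4 and a hybrid argument over the $B$ blocks, the mean squared error changes negligibly when all active blocks are smoothed. It remains to bound the error of an arbitrary estimator in the smoothed model.

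Reveal $H$, $g$, $\zeta$, the modes and widths, and the following variables:

- for $\ell\notin U^+$, every variable of the block;
- for a closed block, every variable except $\mu$;
- for an active block in $U^+$, the observation $\mathcal O$, together with $\xi$ and $\mu$ if present.

Call this information $\mathcal D$. The estimator's input can be generated from $\mathcal D$ with independent randomness. The unknowns are $x^\star$, the $\mu$ of each closed block, and the $u$ of each active block in $U^+$. Their posterior is a product of standard Gaussian densities and the densities $\Phi$ of Lemma 5, restricted to the affine space (7).

Let $\mathcal G$ be the event (6). On $\mathcal G$, let $\beta\in\mathbb R^{U^+}$ be the solution of least norm of $\sum_{\ell\in U^+}H_\ell\beta_\ell=-\alpha g$. Consider the direction that moves $x^\star$ by $1$, moves $\mu$ by $\beta_\ell$ in closed blocks, and moves $u$ by $\beta_\ell h$ in active blocks of $U^+$. It moves $z_\ell$ by $\beta_\ell$, so it preserves (7). The derivative of the log posterior in this direction is
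$$S^\star=-x^\star+\sum_{\ell\in U^+}\beta_\ell S_\ell ,$$
where $S_\ell=-\mu$ for a closed block and $S_\ell$ is the score of Lemma 5 otherwise.

Integration by parts gives $\mathbb E[(\hat x^\star-x^\star)S^\star\mid\mathcal D]=1$ on $\mathcal G$. By Cauchy–Schwarz,
$$\mathbb E(\hat x^\star-x^\star)^2\ge\frac{\Pr(\mathcal G)^2}{\mathbb E[(S^\star)^2;\mathcal G]}. \tag{8}$$

Given the blocks, the law of $\beta$ is rotation invariant. The mean of an inverse Wishart matrix gives $\mathbb E|\beta|^2=\alpha^2r/(|U^+|-r-1)$. On $\mathcal G$ we therefore have $\mathbb E\beta\beta'\le C\alpha^2(\eta B)^{-1}I$. Moreover, $x^\star$ is independent of $\beta$ and of the blocks. Lemma 5, (5) and $\gamma\ge1/q$ now yield
$$\mathbb E[(S^\star)^2;\mathcal G]\le1+\frac{C\alpha^2}{\eta}\big(1+\gamma\sqrt q\log q\big)\le1+Cq^{-7/6}\big(q+\sqrt q\log q\big)\le1+Cq^{-1/6}.$$
By (8), the error is at least $1-Cq^{-1/6}$. This proves statement 2. ∎

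**Remark 2.** The hard threshold systems have rates far below $c/\log(N\kappa/\epsilon)$ whenever $1/\epsilon$ is polynomial in $N$. Keep the plant, the channel and every rate, and replace the thresholds by stochastic triggers. Theorem 1(b) then gives a near-MMSE filter for the new data. Alternatively, keep the thresholds and tell the estimator which links failed. Theorem 1(a) then applies.

**Remark 3.** The hard systems are constructed for the purpose. Theorem 2 rules out a general efficient method, and says nothing about a particular small plant. It also does not cover filters designed by an exponentially long computation on the given matrices. In its stochastic version, the probe sensors have rates close to one.

## V. Conclusion

We studied the cost of near-MMSE estimation for stable linear Gaussian systems with memoryless triggers and no feedback. On a reliable channel, the loss of Gaussianity does not prevent polynomial-time filtering. When drops and silence are indistinguishable, low-rate stochastic triggers remain tractable, while under LWE low-rate thresholds do not. This also answers the question in [6] for open-loop triggers. An efficient estimator with a near-optimality guarantee exists at low rates and, under LWE, cannot exist at all rates.

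Several problems remain. The complexity of stochastic triggers at constant rates is open, as is the extension to closed-loop triggers. The polynomial in Theorem 1 has high degree, and a practical filter with the same guarantee would be valuable.

## References

[1] S. Weerakkody, Y. Mo, B. Sinopoli, D. Han, and L. Shi, "Multi-sensor scheduling for state estimation with event-based, stochastic triggers," *IEEE Trans. Autom. Control*, vol. 61, 2016. arXiv:1502.03068.

[2] D. Han, Y. Mo, J. Wu, S. Weerakkody, B. Sinopoli, and L. Shi, "Stochastic event-triggered sensor schedule for remote state estimation," *IEEE Trans. Autom. Control*, vol. 60, no. 10, pp. 2661–2675, 2015.

[3] J. Wu, Q. Jia, K. H. Johansson, and L. Shi, "Event-based sensor data scheduling: Trade-off between communication rate and estimation quality," *IEEE Trans. Autom. Control*, vol. 58, no. 4, pp. 1041–1046, 2013.

[4] R. T. Sukhavasi and B. Hassibi, "The Kalman like particle filter: Optimal estimation with quantized innovations/measurements," arXiv:0909.0996, 2009.

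[5] E. Kung, J. Wu, D. Shi, and L. Shi, "On the nonexistence of event-based triggers that preserve Gaussian state in presence of package-drop," in *Proc. American Control Conference*, 2017, pp. 1233–1237.

[6] L. Xu, Y. Mo, and L. Xie, "Remote state estimation with stochastic event-triggered sensor schedule in the presence of packet drops," arXiv:1810.03310, 2018.

[7] L. Ye, N. Woodford, S. Roy, and S. Sundaram, "On the complexity and approximability of optimal sensor selection and attack for Kalman filtering," *IEEE Trans. Autom. Control*, vol. 66, 2021.

[8] I. Diakonikolas, C. Gao, D. M. Kane, J. Lafferty, and A. Pensia, "Information-computation tradeoffs for noiseless linear regression with oblivious contamination," arXiv:2510.10665, 2025.

[9] K. A. Verchand, A. Pensia, S. Haque, and R. Kuditipudi, "High-dimensional estimation with missing data: Statistical and computational limits," arXiv:2603.16712, 2026.

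[10] O. Regev, "On lattices, learning with errors, random linear codes, and cryptography," *J. ACM*, vol. 56, no. 6, 2009.

[11] D. Micciancio, "On the hardness of learning with errors with binary secrets," *Theory of Computing*, vol. 14, 2018.

[12] J. Bruna, O. Regev, M. J. Song, and Y. Tang, "Continuous LWE," in *Proc. STOC*, 2021.

[13] A. Gupte, N. Vafa, and V. Vaikuntanathan, "Continuous LWE is as hard as LWE & applications to learning Gaussian mixtures," in *Proc. FOCS*, 2022.

[14] N. Whiteley, "Dimension-free Wasserstein contraction of nonlinear filters," arXiv:1708.01582.

[15] S. Bubeck, R. Eldan, and J. Lehec, "Sampling from a log-concave distribution with projected Langevin Monte Carlo," *Discrete Comput. Geom.*, vol. 59, 2018.

[16] J. M. Combes and L. Thomas, "Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators," *Commun. Math. Phys.*, vol. 34, 1973.

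[17] H. L. Van Trees, *Detection, Estimation, and Modulation Theory, Part I*. Wiley, 1968.

## Appendix

*Proof (Lemma 1).* Replace each constraint by $j$ times the squared distance to the ball, and let $j\to\infty$. This reduces the lemma to the unconstrained case.

Let $K$ be the prior precision matrix of $(x_1,\dots,x_L)$ given $x_0$. It is block tridiagonal, and its off-diagonal blocks have norm at most $\kappa^2$. The Lyapunov equation gives $\|\Sigma^{-1/2}A\Sigma^{1/2}\|^2\le1-\kappa^{-2}$, so $\|A^j\Sigma\|\le\kappa(1-\kappa^{-2})^{j/2}$. Summing over lags bounds the covariance of the trajectory by $4\kappa^3I$. Thus $K\ge I/(4\kappa^3)$.

Put $a=1/(4\kappa^3)$ and $W=\operatorname{diag}(e^{at}I)_{t=1}^L$. The symmetric part of $WKW^{-1}$ equals $K$ with its off-diagonal blocks multiplied by $\cosh a$. It is therefore at least $(a-2\kappa^2a^2)I\ge(a/2)I$.

Run the Langevin diffusions for two initial states $x_0$ and $\tilde x_0$ with the same Brownian motion, and let $\Delta$ be their difference. Each $\nabla V_t$ is monotone and acts on one block, so it can only decrease $|W\Delta|$. The initial state enters only the first block. Hence $|W\Delta|$ has derivative at most
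$$-\tfrac a2|W\Delta|+e^a\kappa^2|x_0-\tilde x_0| .$$
In the long-time limit, $|\Delta_L|\le8\kappa^5e^{-a(L-1)}|x_0-\tilde x_0|$. Both potentials are strongly convex, so the means of the diffusions converge to the stationary means. ∎

**Preliminaries for Lemmas 2–5.** Both $b$ and $f$ take values in $[0,1/10]$. The function $f$ is even and nonincreasing on $[0,\infty)$. It satisfies $f\ge c$ on $[-\delta,\delta]$ and $\int f\le C\delta$. From (4) and Plancherel's identity,
$$\int|\hat f|\le\tfrac1{10},\qquad \int f_{\rm lo}^2\le C\delta^2\Omega=o(1/q),\qquad \int\dot f_{\rm lo}^2\le C\delta^2\Omega^3=o(1). \tag{9}$$

Let $P_0=\mathcal N(0,I_q/q)$, with expectation $\mathbb E_0$. Put $F(u)=\mathbb E_0f(c'u)$, and define $F_{\rm lo}$ likewise. Then $F$ is a nonincreasing function of $|u|^2$. For $|u|^2\ge q/4$,
$$F\le C\delta,\qquad \Big|\frac{dF}{d|u|^2}\Big|\le\frac{C\delta}{q},\qquad |F-F_{\rm lo}|\le e^{-\Omega^2/8}. \tag{10}$$
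Call $u$ *typical* if $\big||u|^2/q-1\big|\le q^{-1/4}$. This fails with negligible probability.

Given $u$ and the set of received probes, the rows are independent. Relative to $P_0$, a received row has density at most $2$, and a missing row has density $(1+f(c'u))/(1+F(u))$. Let $M\le J$ be the number of missing probes.

Let $\mathcal R$ consist of the set of received probes, their rows and their values. Let $V$ be a subspace that is orthogonal to these rows and determined by them. Write $u=u^\circ+v$, with $v\in V$ and $u^\circ\perp V$. Given $\mathcal R$ and $u^\circ$, the density of $v$ is proportional to
$$e^{-|v|^2/2}\,\big(1+F(u^\circ+v)\big)^M . \tag{11}$$
This law is rotation invariant in $V$. Since $F$ is nonincreasing, $|v|^2$ is stochastically dominated by $\chi^2_{\dim V}$.

*Proof (Lemma 2).* Given $u$, the number of received probes is binomial with $J$ trials and success probability in $[0.9(1-p),\,1-p]$. For typical $u$, its mean is $q+O(q\delta)=q+o(\sqrt q)$. Both bounds follow from the local limit theorem for the binomial law. ∎

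*Proof (Lemma 3).* Keep the received rows, or only the first $q$ if there are more. Let $V$ be their orthogonal complement.

Each kept row has density at most $2$ relative to $P_0$. It therefore lies within distance $a$ of the span of the others with probability at most $Ca\sqrt q$. The smallest singular value of the kept rows is at least the least such distance divided by $\sqrt q$. It thus exceeds $q^{-20}$ except with probability $Cq^{-18}$. Least squares then gives $\bar u$ with $|\bar u-u^\circ|\le q^{-5}$, outside a further negligible event. If $D\le0$, output $\hat u=\bar u$.

Now let $0<D\le3d$. By (11), we may assume that $|v|\le q^{1/4}$ and that $u$ is typical. Take a $q^{-2}$-net of the ball of radius $q^{1/4}$ in $V$, and translate it by $\bar u$. It has at most $q^{9d}$ points. Let $\hat u$ be a net point $\tilde u$ that maximizes the number of missing rows with $|c_j'\tilde u|\le\delta$.

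Condition on $u$, $\mathcal R$ and $\bar u$. All net points have $|\tilde u|^2=q(1+o(1))$. Uniformly over the net, a missing row is therefore counted with probability
$$\delta\sqrt{2/\pi}+o(\delta)+\mathbb E_0\big[f(c'u);\ |c'\tilde u|\le\delta\big]. \tag{12}$$
For the net point nearest to $u$, the last term is at least $c_1\delta$, with $c_1>0$ a constant.

Suppose instead that $|\tilde u-u|\ge\Lambda\delta\sqrt q$, for a constant $\Lambda\ge1$. The vector $\tilde u-u$ is within $q^{-5}$ of $V$, and $|v|=o(|u|)$. So the component of $\tilde u$ orthogonal to $u$ has norm at least $|\tilde u-u|/2$. Under $P_0$ and given $c'u$, the variable $c'\tilde u$ is then Gaussian with standard deviation at least $\Lambda\delta/2$. The last term of (12) is at most $2F/\Lambda$, which is below $c_1\delta/2$ for large $\Lambda$.

There are $M\ge pq$ missing rows. By Bernstein's inequality, all empirical frequencies are within $c_1\delta/8$ of (12), except with probability $2q^{9d}e^{-cq\delta}$. This is negligible, because $q\delta=q^{1/5}$ and $d\le q^{1/6}$. Thus $|\hat u-u|\le\Lambda\delta\sqrt q$.

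Replace $\hat u$ by zero if its norm exceeds $2\sqrt q$. Lemma 2 gives
$$\mathbb E[|\hat u-u|^2;\ D\le3d]\le\Lambda^2\delta^2q\Pr(0<D\le3d)+Cq^{-8}\le C\delta^2d\sqrt q .$$
The law of the block is invariant under a common rotation of $u$ and the rows. Apply a uniformly random rotation before decoding, and undo it afterwards. The error becomes isotropic, so the first coordinate carries a fraction $1/q$ of it. ∎

*Proof (Lemma 4).* The two laws agree on $D\le2d$, so let $D>2d$. Take $V$ to be the orthogonal complement of the received rows and the first coordinate vector. Its dimension is $k\ge2d$, and $u^\circ$ determines $u_1$.

When $|u^\circ|^2\ge q/4$, (10) and (11) give
$$\Pr(|v|^2\le d\mid\mathcal R,u^\circ)\le e^{C\delta k}\,\frac{\Pr(\chi^2_k\le k/2)}{\Pr(\chi^2_k\le2k)}\le2e^{-ck}.$$
If $u$ is typical and $|v|^2\le d$, then indeed $|u^\circ|^2\ge q/4$. Outside a negligible event, $u$ is therefore typical and $\rho\triangleq|v|\ge\sqrt d$.

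Given $\mathcal R$, $u^\circ$ and $\rho$, the direction of $v$ is uniform. We may write
$$v=\rho\,O\sigma/\sqrt d,$$
where $O:\mathbb R^d\to V$ is a uniformly random isometry and $\sigma$ is independent and uniform on $\{\pm1\}^d$. Fix $\mathcal R$, $u^\circ$, $\rho$ and $O$. Only $\sigma$ and the $M$ missing rows remain random.

*Separating the frequencies.* Let $P^{\rm lo}_\sigma$ and $P^{\rm hi}_\sigma$ be $P_0$ reweighted by $1+2f_{\rm lo}(c'u)$ and by $1+2f_{\rm hi}(c'u)$, respectively. Put $\vartheta=(1+2F)/(2+2F)$, which does not depend on $\sigma$. By (10), up to negligible total variation, a missing row has law
$$\vartheta P^{\rm lo}_\sigma+(1-\vartheta)P^{\rm hi}_\sigma\quad\text{in a block},\qquad \vartheta P^{\rm lo}_\sigma+(1-\vartheta)P_0\quad\text{in a smoothed block}.$$

A distinguisher thus gives a randomized test $T(X,Z)\in\{0,1\}$. Here $X$ is a list of $M$ rows from $P^{\rm lo}_\sigma$, and $Z$ is a list of $M$ rows from either $P^{\rm hi}_\sigma$ or $P_0$. Let $\Delta(\sigma,X)$ be the difference between the means of $T$ in these two cases.

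By (9), the $\chi^2$-divergence of $P^{\rm lo}_\sigma$ from $P_0$ is $o(1/q)$. The likelihood ratio of the whole list $X$ therefore has second moment $(1+o(1/q))^M\le4$. By Cauchy–Schwarz, the advantage of $T$ is at most
$$2\big(\mathbb E_\sigma\,\mathbb E_{X\sim P_0^M}\,\Delta(\sigma,X)^2\big)^{1/2}. \tag{13}$$
In (13), $X$ is independent of the secret.

*Generating the high frequencies.* Given a sample $(a,\chi)$, draw $\omega$ from the density $|\hat f(\omega)|/m_0$ on $|\omega|>\Omega$. Here $m_0\le1/10$ is the normalizing constant. Next draw $c\sim P_0$ conditioned on
$$\frac{\omega\rho}{2\pi\sqrt d}\,O'c\equiv a\pmod 1 .$$
This takes $d$ one-dimensional discrete Gaussians, and an ordinary Gaussian in the remaining directions.

Under $P_0$, the coordinates on the left are independent, with standard deviation at least $(\log q)/(2\pi)$. By Poisson summation, their residues are within total variation $Cd\,e^{-(\log q)^2/2}$ of uniform. Up to negligible error, $c$ thus has law $P_0$ and is independent of $\omega$. Since $\sigma$ is integral,
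$$\omega c'u\equiv\omega c'u^\circ+2\pi a'\sigma\pmod{2\pi}.$$

Let $\beta_0=\mathbb E\cos(2\pi e)>0.8$, with $e$ as in Assumption 1. Accept $c$ with probability
$$\frac12\Big[1+\frac{2m_0}{\beta_0}\,\operatorname{sign}\big(\hat f(\omega)\big)\cos(\omega c'u^\circ+2\pi\chi)\Big]\in\Big[\frac38,\frac58\Big].$$
If $\chi=a'\sigma+e \bmod 1$, averaging over $e$ and $\omega$ gives $\frac12[1+2f_{\rm hi}(c'u)]$. The accepted rows then have law $P^{\rm hi}_\sigma$. If $\chi$ is uniform, they have law $P_0$. Both statements hold up to negligible error, and the procedure does not use $\sigma$.

*The reduction.* Convert $O(q)=d^{O(1)}$ samples into two lists $Z_1$ and $Z_2$. Draw $X$, $Z_3$ and $Z_4$ independently from $P_0^M$, and compute
$$\big(T(X,Z_1)-T(X,Z_3)\big)\big(T(X,Z_2)-T(X,Z_4)\big),$$
with fresh randomness in each call. Up to negligible terms, the mean of this bounded statistic is $\mathbb E\Delta^2$ for LWE samples and zero for uniform samples. Assumption 1 therefore makes (13) negligible. ∎

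*Proof (Lemma 5).* Let $V$ be the orthogonal complement of the received rows, and let $P$ project onto it. With $e_1$ the first coordinate vector, take $h=Pe_1/|Pe_1|^2$. Then $h_1=1$. By Bayes' rule,
$$\Phi(u)\propto e^{-|u|^2/2}\,(1+F(u))^M\prod_{j\text{ missing}}\frac{1+f_{\rm lo}(c_j'u)}{1+F_{\rm lo}(u)} .$$
Accordingly,
$$S=-u'h+M\,\partial_h\log(1+F)+\sum_jS^{(j)},$$
where $S^{(j)}$ is the score of the $j$th factor of the product.

By (11), $\mathbb E[(u'h)^2\mid\mathcal R]\le|h|^2$. For typical $u$, the second term is at most $C\delta|u'h|$ in absolute value, by (10).

Given $u$ and $\mathcal R$, the $S^{(j)}$ are independent and centered. Each has variance at most $C\,\mathbb E_0[\dot f_{\rm lo}(c'u)^2(c'h)^2]$. For typical $u$,
$$\mathbb E_0[(c'h)^2\mid c'u=t]\le(1+2t^2)\,|h|^2/q ,$$
and $1+2t^2$ times the density of $c'u$ is bounded. By (9), the sum has variance at most $CMq^{-1}|h|^2\int\dot f_{\rm lo}^2\le|h|^2$.

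By rotation invariance, $V$ is a uniformly random subspace given $D$. Hence $|h|^{-2}$ has the law $\mathrm{Beta}(D/2,(q-D)/2)$, and equals one if $D=q$. This gives
$$\mathbb E[|h|^2\mid D]=\frac{q-2}{D-2},\qquad \mathbb E[|h|^8\mid D]\le q^4 .$$

For every $u$ we have $|S|\le q^C|h|\,(1+|u|+\sum_j|c_j|)$. By Hölder's inequality, atypical $u$ contribute a negligible amount. Finally, by Lemma 2,
$$\mathbb E[S^2;\ D>2d]\le o(1)+C\sum_{j=2d+1}^{q}\frac1{\sqrt q}\cdot\frac{q-2}{j-2}\le C\sqrt q\,\log q .\qquad ∎$$
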